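# Uniform Rates of Learning in Finite Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the time that fictitious play, and conditional gradient play more generally, spends away from equilibrium. The game is assumed to have a polynomial weighted potential and polytopes as strategy sets; every finite weighted potential game qualifies. If the players' stepsizes are comparable and small enough in terms of $\varepsilon$, then those used at profiles with stationarity gap above $\varepsilon$ add up to $O(\log(1/\varepsilon))$. The constants depend only on the size of the game and on the degree and scale of the potential. In particular, over all finite games of given size with an exact potential in $[0,1]$, fictitious play in any order visits an $\varepsilon$-equilibrium within a number of stages polynomial in $1/\varepsilon$. For simultaneous play of $m\times m$ games the best exponent is $2^{\Theta(m)}$.

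*Key words:* Potential games, fictitious play, conditional gradient, rate of convergence, quantitative Sard theorem.

## 1 Introduction

Models of learning support Nash equilibrium by showing that it emerges from repeated play. That support is weak if no one can say when it will emerge. So we ask: *how long may the players have to wait, if we know only the size of their game and the scale of its payoffs?*

For zero-sum games there is a classical answer. Robinson's proof [18] shows that fictitious play reaches accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$, with an exponent depending only on the number of pure strategies [19]. This paper gives a counterpart for the potential games of Monderer and Shapley [15].

We start from Theorem 8 of Ermoliev and Flåm [6], which builds on [16]. There the players step in any order towards approximate best replies, with divergent, square summable stepsizes, and play clusters to stationary points. The rate is left as a question. Summing the one-stage inequality behind such results shows that the stepsizes used at gaps above $\varepsilon$ total $O(1/\varepsilon)$. For fictitious play this means a wait of $\exp(O(1/\varepsilon))$ stages.

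We know of no better uniform bound for fictitious play in the later literature. Convergence without square summability, but with no rate, is proved in [2], [12]. Harris [9] observed that convergence in continuous time is not uniform, and conjectured the rate $1/t$ along each single path. Swenson and Kar [20] confirmed this for almost all exact potential games and initial points, with constants depending on both. Lower bounds grow factorially in the number of strategies of two players [17], and doubly exponentially in the number of players [1]. The latter paper also gives an upper bound $\exp(O(1/\varepsilon^2))$ for lazy, alternating no-regret play.

Our main result, Theorem 1, replaces $O(1/\varepsilon)$ by $O(\log(1/\varepsilon))$. It assumes more about the game than [6] does, namely a polynomial weighted potential on a product of polytopes. It assumes less about play: moves may be simultaneous, they need not improve payoffs, and comparable stepsizes need not be square summable. Nothing is assumed about genericity or tie-breaking. For fictitious play in games of fixed size, the waiting time falls from exponential to polynomial in $1/\varepsilon$. The bounds concern the first visit to approximate equilibrium and the total weight of the stages spent elsewhere. They do not date the last such stage.

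Section 2 fixes the class of games. Section 3 shows that approximate equilibria occupy few levels of the potential, and Section 4 turns that fact into the main theorem. Section 5 treats fictitious play. Section 6 proves that, under simultaneous moves, its exponent must grow exponentially with the number of strategies. Section 7 lists what remains open.

## 2 The Stage Game

Each of $n$ players chooses $x_i$ from a polytope $X_i$ with $m_i$ vertices. Put $X:=\prod_iX_i$ and $d:=\sum_im_i\geq2$. The payoffs $\pi_i$ admit a *weighted potential* $P$:
$$\pi_i(y_i,x_{-i})-\pi_i(x)=w_i\{P(y_i,x_{-i})-P(x)\},\qquad w_i>0.$$
We choose payoff units so that all $w_i=1$, and we assume that $P$ is a polynomial of degree at most $k$, where $k\geq 2$. The *gap* at $x$ is
$$G(x):=\sum_ig_i(x),\qquad g_i(x):=\max_{y_i\in X_i}\langle\nabla_iP(x),y_i-x_i\rangle .$$
It vanishes exactly at stationary points. If payoffs are concave in own decision, player $i$ can gain at most $g_i(x)$ by deviating, so $G(x)\leq\varepsilon$ makes $x$ an $\varepsilon$-equilibrium.

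Let $L>0$ satisfy
$$|\langle\nabla P(x),u\rangle|\leq L,\qquad|\langle\nabla^2P(x)u,v\rangle|\leq L\qquad\text{for all }x\in X,\ u,v\in X-X.\tag{1}$$
Then $G\leq L$. Throughout,
$$K:=3nL,\qquad N:=(2k+2)^{10d},\qquad\Lambda(\varepsilon):=4N\lceil\log_2(L/\varepsilon)\rceil .$$

**Example 1** *(Finite games)* In the mixed extension of a finite potential game with $n\geq2$ players, $P$ is multilinear and $g_i(x)$ is exactly the largest gain open to player $i$. If $0\leq P\leq1$ on $X$, the two expressions in (1) are at most $n$ and $2n(n-1)$. So one may take $k=n$ and $L=2n^2$. □

## 3 Potential Values near Equilibrium

The potential rises slowly only where the gap is small. We therefore study
$$V_\delta:=\{P(x):x\in X,\ G(x)\leq\delta\}.$$
Yomdin's quantitative Sard theorem [21] bounds the set of values that a polynomial takes where its gradient is small. It does not directly give what we need: at gap $\delta$, a pure strategy of weight $\sqrt\delta$ may be inferior by as much as $\sqrt\delta$. From D'Acunto and Kurdyka [5] we borrow the idea of minimizing over each level set, which reduces matters to a curve. Our curve must, however, be measured in logarithmic coordinates, where its length has no uniform bound. Lemma 1 deals with this.

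Write $|E|$ for Lebesgue measure. Besides Sard's theorem we use three classical facts.

* *Remez's inequality* [4, Section 5.1]. If $a$ is a real polynomial of degree at most $D$, and $E$ is a subset of positive measure of a compact interval $U$, then $\max_U|a|\leq(4|U|/|E|)^D\sup_E|a|$.
* *Milnor's bound* [13]. A subset of $\mathbb R^q$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{q-1}$ connected components.
* *Bézout's inequality* [7]. The irreducible components of the complex solution set of $q$ equations of degree at most $e$ have degrees summing to at most $e^q$. An irreducible curve of degree $e$ meets a hypersurface of degree $k$, not containing it, in at most $ke$ points.

Pulling back a generic line, the last statement shows that a polynomial map of degree at most $k$ into $\mathbb C^2$ sends an irreducible curve of degree $e$ into a plane curve of degree at most $ke$.

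**Lemma 1** *(Algebraic curves cannot stay exponentially steep) Let $R\neq0$ be a real polynomial in $(u,v)$ of degree at most $D$, where $D\geq20$, and let $\sigma>0$. Call $(u_0,v_0)$ steep if $v_0>0$ and some $C^1$ function $v(\cdot)$, defined near $u_0$, satisfies*
$$v(u_0)=v_0,\qquad R(u,v(u))\equiv0,\qquad|v'(u_0)|\geq v_0/\sigma .$$
*If almost every point of a compact interval $U$ is the abscissa of a steep point, then $|U|\leq\sigma D^5$.*

**Proof.** Assume $|U|>0$, so that $R$ involves $v$, and discard repeated factors of $R$. Remove from the $u$-axis the finitely many zeros of the leading coefficient and of the discriminant of $R$ with respect to $v$. Over what remains, the real zeros of $R$ form finitely many disjoint graphs of analytic functions. Any $v(\cdot)$ as above coincides locally with one of these.

For an interval $J$, let $E_J$ be the set of abscissae of steep points with $\ln v\in J$. At such points $|(\ln v)'|\geq1/\sigma$. Changing variables on each graph gives
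$$|E_J|\leq\sigma\int_J\#\{u:R(u,e^s)=0\}\,ds\leq\sigma D|J|,\tag{2}$$
because $R(\cdot,e^s)$ vanishes identically for only finitely many $s$.

Now write $R=\sum_{j=0}^Da_j(u)v^j$, omitting the terms that are identically zero. Put $M_j:=\max_U|a_j|$ and $\beta:=(8D+8)^{-D}$. By Remez's inequality, the subset of $U$ where $|a_j|<\beta M_j$ has measure at most $|U|/(2D+2)$. So there is a set $U'\subseteq U$ with $|U'|\geq|U|/2$ on which
$$\beta M_j\leq|a_j(u)|\leq M_j\quad\text{for all }j.$$

Let $u\in U'$, $v>0$ and $R(u,v)=0$. The largest of the terms $|a_j(u)|v^j$ is at most $D$ times another one, say $|a_l(u)|v^l$. Hence
$$\beta\leq\frac{M_jv^j}{M_lv^l}\leq\frac D\beta,\qquad\text{and so}\qquad\Bigl|\ln v-\frac{\ln(M_l/M_j)}{j-l}\Bigr|\leq\ln\frac D\beta .$$
Thus $\ln v$ lies in one of at most $D(D+1)/2$ intervals that do not depend on $u$. Each has length at most $2(D+1)\ln(8D+8)$. Applying (2) to these intervals,
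$$|U|\leq2|U'|\leq2\sigma D^2(D+1)^2\ln(8D+8)\leq\sigma D^5.\quad\square$$

**Proposition 1** *(Few levels contain approximate equilibria) For every $\delta>0$,*
$$|V_\delta+[0,\delta]|\leq N\delta .$$

**Proof.** Representing strategies as mixtures of vertices preserves values and gaps, and does not raise the degree. So we may take each $X_i$ to be a simplex, with coordinates $x_{ia}$. Define
$$\theta_{ia}(x):=x_{ia}\Bigl\{\frac{\partial P(x)}{\partial x_{ia}}-\langle\nabla_iP(x),x_i\rangle\Bigr\},\qquad H:=\sum_{i,a}\theta_{ia}^2 .$$
The degree of $H$ is at most $2k+2$. On $X$ we have $\sum_a\theta_{ia}=0$ and $\theta_{ia}\leq x_{ia}g_i$. Hence $\sum_{i,a}|\theta_{ia}|\leq2G$, and
$$V_\delta\subseteq P(S),\qquad S:=\{x\in X:H(x)\leq4\delta^2\}.$$

Substitute $x_{ia}=\xi_{ia}^2$. Then $S$ is a continuous image of the compact subset of $\mathbb R^{d+1}$ given by $\sum_a\xi_{ia}^2=1$ for all $i$ and $H+\xi_0^2=4\delta^2$. By Milnor's bound, $P(S)$ is a union of at most $(8k+8)^{d+1}$ compact intervals. Let $U$ be one of them. We bound its length.

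For each face $F$ of $X$ of dimension $q\geq1$, take affine coordinates $z$ on its affine hull, and let
$$\Phi_F(z,\mu):=\mu\nabla_zP-\nabla_zH .$$
This is a polynomial map from $\mathbb R^{q+1}$ to $\mathbb R^q$ of degree at most $2k+1$. By Sard's theorem, for almost every linear function $\lambda$ on $\mathbb R^d$ the constant vector $\nabla_z\lambda$ is a regular value of $\Phi_F$, for all $F$. Fix such a $\lambda$ with $|\lambda|\leq\delta^2$ on $X$. Then
$$\Gamma_F:=\{(z,\mu):\Phi_F(z,\mu)=\nabla_z\lambda\}$$
is a smooth real curve, possibly empty.

The Jacobian has rank $q$ along $\Gamma_F$. So $\Gamma_F$ lies in one-dimensional components of the complex solution set, of total degree at most $(2k+1)^q$. For each coordinate $x_{ia}$, the map $(P,x_{ia})$ therefore sends $\Gamma_F$ into a plane curve of degree at most $k(2k+1)^q$. A face is determined by its support, which has more than $q$ elements. Hence $\sum_Fk(2k+1)^{\dim F}\leq(2k+2)^d$. Multiply the equations of all these plane curves and take a nonzero real or imaginary part. This yields a real polynomial $R\neq0$, of degree at most
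$$D:=d(2k+2)^d\geq72,$$
such that $R(P,x_{ia})=0$ on $\Gamma_F$ for all $F$, $i$, $a$.

Remove from $U$ the values of $P$ at vertices, its critical values on the affine hulls of faces, and its critical values on the curves $\Gamma_F$. By Sard's theorem this is a null set. Let $c$ be any remaining value, and let $x$ minimize $H+\lambda$ over $\{x\in X:P(x)=c\}$. Since $c\in P(S)$, we have $H(x)\leq6\delta^2$, so all $|\theta_{ia}(x)|\leq3\delta$.

Let $F$ be the face with $x$ in its relative interior. By the choice of $c$, it has positive dimension, and Lagrange's rule gives a $\mu$ with $(x,\mu)\in\Gamma_F$. Again by the choice of $c$, we may use $u=P$ as a parameter on $\Gamma_F$ near that point. Differentiate with respect to $u$ and use $\sum_ax'_{ia}=0$ to get
$$1=\sum_{i,a}\frac{\partial P}{\partial x_{ia}}\,x'_{ia}=\sum_{x_{ia}>0}\theta_{ia}\frac{x'_{ia}}{x_{ia}} .$$
So some positive coordinate has $|x'_{ia}|\geq x_{ia}/(3d\delta)$. This says that $(c,x_{ia})$ is a steep point of $R$ for $\sigma=3d\delta$. Lemma 1 gives $|U|\leq3d^6(2k+2)^{5d}\delta$. Consequently
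$$|V_\delta+[0,\delta]|\leq(8k+8)^{d+1}\cdot4d^6(2k+2)^{5d}\,\delta .$$
For $d,k\geq2$ we have $(8k+8)^{d+1}\leq(2k+2)^{3d}$ and $4d^6\leq(2k+2)^{2d}$, which completes the proof. □

**Example 2** *(Polytopes matter)* Let one player maximize $P(x)=\|x\|^2/2+\eta x_1$ over the unit disc, with $\eta>0$. On the unit circle the gap is $\sqrt{1+2\eta x_1+\eta^2}-1-\eta x_1\leq\eta^2/2$, while $P$ sweeps an interval of length $2\eta$. So Proposition 1 fails on a disc, even for quadratic potentials. □

## 4 Play with Small Steps

At stage $t$ player $i$ sees a profile $x^{i,t}$. Its $i$th component is $x_i^t$, and each other component is either $x_j^t$ or $x_j^{t+1}$. This covers simultaneous moves, sequential moves in any order, and mixtures of the two. He then sets
$$x_i^{t+1}=x_i^t+\rho_{it}(y_i^t-x_i^t),\qquad\rho_{it}\in[0,1],\quad y_i^t\in X_i.\tag{3}$$
Write $\rho_t:=\min_i\rho_{it}$, $\bar\rho_t:=\max_i\rho_{it}$ and $G_t:=G(x^t)$. The direction need only be nearly best:
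$$\langle\nabla_iP(x^{i,t}),y_i^t-z_i\rangle\geq-L\bar\rho_t\quad\text{for all }z_i\in X_i.\tag{4}$$
After enlarging $L$ if necessary, this includes the rule (30)–(31) of [6]. Stepsizes are called *$\kappa$-comparable*, where $\kappa\geq1$, if $\bar\rho_t\leq\kappa\rho_t$ for all $t$.

The first lemma below is standard; compare [6], [16]. The second brings in Proposition 1.

**Lemma 2** *Under (3) and (4),*
$$P(x^{t+1})\geq P(x^t)+\rho_tG_t-K\bar\rho_t^2,\tag{5}$$
$$|G_{t+1}-G_t|\leq2L\bar\rho_t.\tag{6}$$

**Proof.** Both $x^{i,t}-x^t$ and $x^{t+1}-x^t$ belong to $\bar\rho_t(X-X)$. So (1) and (4) give $\langle\nabla_iP(x^t),y_i^t-x_i^t\rangle\geq g_i(x^t)-2L\bar\rho_t$. By Taylor's formula,
$$P(x^{t+1})-P(x^t)\geq\sum_i\rho_{it}\{g_i(x^t)-2L\bar\rho_t\}-L\bar\rho_t^2/2,$$
which implies (5). Next, $G(x)=\max_{y\in X}\langle\nabla P(x),y-x\rangle$. By (1), each function under this maximum changes by at most $2L\bar\rho_t$ between $x^t$ and $x^{t+1}$. This proves (6). □

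**Lemma 3** *Let $0<\varepsilon<L$, and let $z^1,\dots,z^q\in X$ all have gap above $\varepsilon$. Suppose that $\omega_j\in[0,1]$ and $\lambda_j\geq0$ satisfy*
$$P(z^{j+1})\geq P(z^j)+\omega_jG(z^j)/2-\lambda_j\quad\text{for }j<q.$$
*Then*
$$\sum_{j\leq q}\omega_j\leq\Lambda(\varepsilon)+\frac4\varepsilon\sum_{j<q}\lambda_j .$$

**Proof.** Let $\delta$ range over the numbers $2^l\varepsilon$ with $1\leq l\leq\lceil\log_2(L/\varepsilon)\rceil$. Every index belongs to one of the classes $I_\delta:=\{j:\delta/2<G(z^j)\leq\delta\}$. Fix $\delta$ and put
$$\varphi(c):=\bigl|(V_\delta+[0,\delta])\cap(-\infty,c]\bigr| .$$
This function is nondecreasing and 1-Lipschitz. By Proposition 1 its values lie in $[0,N\delta]$.

Let $c_j:=P(z^j)$ and $c_j^+:=c_j+\omega_jG(z^j)/2$. Always $\varphi(c_j^+)\geq\varphi(c_j)$, and $\varphi(c_{j+1})\geq\varphi(c_j^+)-\lambda_j$ for $j<q$. If $j\in I_\delta$, then $[c_j,c_j^+]\subseteq V_\delta+[0,\delta]$, so that $\varphi(c_j^+)-\varphi(c_j)\geq\omega_j\delta/4$. Telescoping gives
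$$\frac\delta4\sum_{j\in I_\delta}\omega_j\leq N\delta+\sum_{j<q}\lambda_j .$$
Multiply by $4/\delta$ and sum over $\delta$. □

**Theorem 1** *(Logarithmic time out of equilibrium) Suppose the game has a polynomial weighted potential on a product of polytopes, as in Section 2, and is played according to (3) and (4). Let $0<\varepsilon<L$, and let $s$ be any stage.*

*(a) For arbitrary stepsizes,*
$$\sum_{t\geq s:\ G_t>\varepsilon}\rho_t\leq\Lambda(\varepsilon)+\frac{4K}\varepsilon\sum_{t\geq s}\bar\rho_t^2 .$$

*(b) If stepsizes are $\kappa$-comparable and $\bar\rho_t\leq\varepsilon^2/(128\kappa^2KLN)$ for all $t\geq s$, then*
$$\sum_{t\geq s:\ G_t>\varepsilon}\rho_t\leq2\Lambda(\varepsilon/2).$$

*(c) If stepsizes are $\kappa$-comparable, $\bar\rho_t\leq\varepsilon/(2\kappa K)$ for $s\leq t\leq s'$, and $\sum_{t=s}^{s'}\rho_t>\Lambda(\varepsilon)$, then $G_t\leq\varepsilon$ for some $t\in[s,s']$.*

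**Proof.** (a) Fix a finite horizon. Apply Lemma 3 to the profiles $x^t$, from stage $s$ to that horizon, for which $G_t>\varepsilon$, with weights $\rho_t$. By (5), the loss between two successive such stages $t<t'$ may be taken as $K\sum_{\tau=t}^{t'-1}\bar\rho_\tau^2$. Now let the horizon grow.

(b) Put $\delta:=\varepsilon^2/(64\kappa LN)\leq\varepsilon/2$. For $t\geq s$ we have $K\bar\rho_t^2\leq\rho_t\delta/2$. So by (5) the potential never falls by more than $\delta$ in one stage, and
$$G_t\geq\delta\ \Longrightarrow\ P(x^{t+1})\geq P(x^t)+\rho_tG_t/2.\tag{7}$$
Any level that the potential crosses downwards therefore lies in $V_\delta+[-\delta,0]$. Proposition 1 yields
$$P(x^{t'})\geq P(x^t)-N\delta\quad\text{for all }t'\geq t\geq s.\tag{8}$$

Fix a horizon $s'$. Call a *spell* any maximal run of consecutive stages in $[s,s']$ with $G_t>\varepsilon/2$, provided it contains a stage with $G_t>\varepsilon$. Let $W$ be the sum of $\rho_t$ over all spells. Each spell except possibly the last is followed at once by a gap of at most $\varepsilon/2$. By (6), such a spell contributes at least $\varepsilon/(4\kappa L)$ to $W$. So there are at most $4\kappa LW/\varepsilon$ pauses between spells.

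Apply Lemma 3, with $\varepsilon/2$ in place of $\varepsilon$, to all stages within spells. By (7) and (8), the loss is zero inside a spell and at most $N\delta$ across a pause. Hence
$$W\leq\Lambda(\varepsilon/2)+\frac8\varepsilon\cdot N\delta\cdot\frac{4\kappa LW}\varepsilon=\Lambda(\varepsilon/2)+\frac W2 .$$
Every stage in $[s,s']$ with $G_t>\varepsilon$ lies in a spell. Letting $s'$ grow proves (b).

(c) Suppose $G_t>\varepsilon$ throughout $[s,s']$. Then $K\bar\rho_t^2\leq\rho_tG_t/2$ there. By (5), Lemma 3 applies with no losses, and it contradicts $\sum_{t=s}^{s'}\rho_t>\Lambda(\varepsilon)$. □

**Corollary 1** *(Convergence without square summability) In the setting of Theorem 1, suppose stepsizes are $\kappa$-comparable, $\rho_t\to0$ and $\sum_t\rho_t=+\infty$. Then $G_t\to0$, so all cluster points are stationary.*

**Proof.** For $0<\varepsilon<L$ the series $\sum_{t:\,G_t>\varepsilon}\rho_t$ converges by (b). If $G_s>2\varepsilon$, then (6) and $\sum_t\rho_t=+\infty$ show that its tail from $s$ is at least $\varepsilon/(2\kappa L)$. This can happen for only finitely many $s$. □

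For finite games with common stepsizes this qualitative conclusion is known [2], [12].

**Corollary 2** *(Rates with common stepsizes) In the setting of Theorem 1, let all players use the same stepsize $\rho_t$.*

* *If $\rho_t\equiv\varepsilon/(2K)$, then $G_t\leq\varepsilon$ for some $t\leq2K\Lambda(\varepsilon)/\varepsilon$.*
* *If $\rho_t=(t+1)^{-a}$ with $0<a<1$, then $\min_{T\leq t\leq2T}G_t\leq2KT^{-a}$ whenever $T^{1-a}>8N\log_2T$.*

**Proof.** Both claims are instances of (c). For the second, take $\varepsilon=2KT^{-a}$; there is nothing to prove unless $\varepsilon<L$. Then $\Lambda(\varepsilon)\leq4N\log_2T$, while $\sum_{t=T}^{2T}\rho_t\geq T^{1-a}/2$. □

For fixed $d$, $k$ and $L$, the first bound is $O(\varepsilon^{-1}\log(1/\varepsilon))$. The usual bound for the conditional gradient method, which holds for all smooth objectives in any dimension, is $O(\varepsilon^{-2})$ [11].

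**Example 3** *(Incomparable stepsizes)* Two players choose from $[0,1]$ and both receive $x_1(2x_2-1)$. Start with $x_1=0$. Player 2 is indifferent; let him travel back and forth between $1/4$ and $3/4$ with stepsizes $1/(t+1)$. Let player 1 use stepsize $1/(t+1)$ when he sees $x_2<1/2$, and zero otherwise. Then $x_1$ remains $0$. Each player's stepsizes are divergent and square summable, yet the cluster point $(0,3/4)$ has gap $1/2$. So comparability cannot simply be dropped from Corollary 1. Theorem 8 of [6] also needs some such condition, if its payoff-improving moves are allowed to leave payoffs unchanged. □

## 5 Fictitious Play

In a finite game, *fictitious play* starts from any pure profile $x^1$. For $t\geq1$ it follows (3) with $\rho_{it}=1/(t+1)$, where $y_i^t$ is any best reply to $x^{i,t}$.

**Theorem 2** *(Uniform polynomial waiting time) Consider a finite game with $n\geq2$ players, $d$ pure strategies in all, and an exact potential with values in $[0,1]$. Let $N=(2n+2)^{10d}$ and $0<\varepsilon\leq n$. Then fictitious play, simultaneous or in any order, satisfies*
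$$\sum_{t\geq6n^3/\varepsilon:\ G_t>\varepsilon}\frac1{t+1}\leq6N\ln\frac{4n^2}\varepsilon .\tag{9}$$
*In particular, $G_t\leq\varepsilon$ at some stage $t\leq(4n^2/\varepsilon)^{7N}$.*

**Proof.** By Example 1 we may take $L=2n^2$ and $K=6n^3$. Put $Z:=4n^2/\varepsilon\geq8$ and $s:=\lceil K/\varepsilon\rceil$. Then $\sum_{t\geq s}(t+1)^{-2}\leq\varepsilon/K$. So Theorem 1(a) bounds the sum in (9) by $4N\log_2Z+4\leq6N\ln Z$.

Hence there is a first stage $T\geq s$ with $G_T\leq\varepsilon$, and it satisfies $\ln\frac{T+1}{s+1}\leq6N\ln Z$. Since $s+1\leq Z^2$, we get $T\leq Z^{7N}$. □

**Remark.** (Sandwich potentials) Corollary 3 of [6] asks only that $w_i\{P(y_i,x_{-i})-P(x)\}\geq\pi_i(y_i,x_{-i})-\pi_i(x)$ whenever the right side is nonnegative. Suppose a finite game has a *polynomial* $P$ of this kind. At interior $x_i$, every direction $u$ along the simplex with $\langle\nabla_i\pi_i,u\rangle\geq0$ satisfies $w_i\langle\nabla_iP,u\rangle\geq\langle\nabla_i\pi_i,u\rangle$. Therefore, along the simplex, $\nabla_iP$ is a multiple of $\nabla_i\pi_i$ with factor at least $1/w_i$. By continuity the same holds on the boundary. So best replies satisfy (4), and player $i$ can gain at most $w_ig_i(x)$. Applying Theorem 1(a) to $P$ again gives a polynomial waiting time, with an exponent depending only on $d$ and the degree of $P$. □

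When two players take turns the exponent is much smaller. This is a consequence of the improvement principle of Monderer and Sela [14], as used by Berger [3].

**Proposition 2** *(Two players in fixed order) Consider an $m_1\times m_2$ game with an exact potential in $[0,1]$, and let $0<\varepsilon\leq1$. If the row player always moves first, and the column player sees that move, then fictitious play has $G_t\leq\varepsilon$ for some $t\leq2(6/\varepsilon)^{m_1m_2}$.*

**Proof.** Let $a_t,b_t$ be the choices in round $t$, and let $A_t,B_t$ be their cumulative sums. Extend $P$ bilinearly, and take the choices to be pure, as is usual. Put $u_t:=\max_aP(a,B_t)$, $v_t:=\max_bP(A_t,b)$ and $F_t:=P(A_t,B_t)$. For $t\geq2$ the best reply conditions give $F_{t+1}-F_t=u_t+v_{t+1}$ and
$$P(a_t,b_t)\leq u_t-u_{t-1}\leq P(a_{t+1},b_t)\leq v_{t+1}-v_t\leq P(a_{t+1},b_{t+1}).$$
So $P(a_t,b_t)$ is nondecreasing, and it rises fewer than $m_1m_2$ times.

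Suppose it equals $p$ from round $s\geq2$ through round $t+1>s$. Summing the relations above gives $u_t+v_t=2pt+c$ and $F_t=pt^2+c(t-s)+c'$, with $|c|\leq2s$ and $|c'|\leq s^2$. Therefore
$$G_t=\frac{u_t+v_t}t-\frac{2F_t}{t^2}=\frac{c(2s-t)-2c'}{t^2}\leq\frac{4s}t .$$
Take $t=\lceil4s/\varepsilon\rceil$. Either $G_t\leq\varepsilon$, or the value has risen by round $t+1\leq6s/\varepsilon$. Iterate, starting from $s=2$. □

Proposition 2 is thus a statement about pure best replies, whereas Theorem 2 allows mixed ones as well.

## 6 Slow Play

We now show that for two players who move simultaneously, the exponent must be exponential in the number of strategies. Two ingredients have precedents. Chains of gadgets that double the length of an improving path are familiar in local search [8], [10]. The lower bounds in [1], [17] make players outweigh a long history at each step of such a path, and [1] uses an extra strategy to start play in the right place. We need a path on which every step is an exact tie, so that a small perturbation makes every step slow.

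Fix $r\geq2$ and put $b:=8^{r+2}$. Consider the $7r$ actions $(h,\sigma)$, with *block* $h\in\{1,\dots,r\}$ and *state* $\sigma\in\{0,\dots,6\}$. A *selection* contains one action from each block. We identify it with its indicator vector.

**Lemma 4** *(A long path of ties) Let $\ell:=6(2^r-1)$. There are a symmetric integer matrix $B$, with entries below $b$ in absolute value, and selections $s^0,\dots,s^\ell$ with the following properties.*

* *The selection $s^{j+1}$ arises from $s^j$ by replacing one action $\alpha_j$ with another action $\beta_j$, and $\beta_{j+1}\neq\alpha_j$.*
* *Let $\hat a\in s^j$ and $a\notin s^j$ lie in the same block. Then $(Bs^j)_{\hat a}-(Bs^j)_a$ equals $0$ if $j<\ell$ and $a=\beta_j$. Otherwise it is at least $1$.*

**Proof.** For $\sigma\in\{2,3,4\}$ put $\vartheta(\sigma):=1$ and $c(\sigma):=6$. For the other states put $\vartheta(\sigma):=-1$ and $c(\sigma):=0$. When discussing block $h$, let $\sigma_+$ and $\sigma_-$ be the states of blocks $h+1$ and $h-1$, with $\sigma_+:=2$ if $h=r$. The *target* of block $h$ is $c(\sigma_+)$.

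Start with all blocks in state $0$. At each step, move the lowest block that is off target one state towards its target. By induction on $h$, a traverse of block $h$ has one of the forms
$$0,1,2,\uparrow,3,4,5,\downarrow,6\qquad\text{or}\qquad6,5,4,\uparrow,3,2,1,\downarrow,0,$$
and it begins and ends with all lower blocks in state $0$. Here $\uparrow$ and $\downarrow$ stand for traverses of block $h-1$ from $0$ to $6$ and back; they are absent if $h=1$. A traverse of block $h$ thus takes $6(2^h-1)$ steps, and no step is immediately undone. Our path is the upward traverse of block $r$. Along it:

(∗) If block $h-1$ is off target, then so is block $h$, and the next step of block $h$ is one of $2\to3$, $4\to3$, $5\to6$, $1\to0$.

Let $J_0:=0$, and for $h\geq1$ let
$$J_h(\sigma,\sigma'):=8^h\vartheta(\sigma)\sigma'+\mathbf 1[\sigma\in\{0,3,6\}\text{ and }\sigma'=c(\sigma)].$$
Define a symmetric function $S_h$ by $S_h(0,0):=0$, by $S_h(\sigma,\sigma'):=-45\cdot8^h$ when $|\sigma-\sigma'|\geq2$, and by
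$$S_h(\sigma,\sigma)-S_h(\sigma',\sigma)=8^h+J_{h-1}(\sigma',c(\sigma))-J_{h-1}(\sigma,c(\sigma))\quad\text{when }|\sigma-\sigma'|=1.$$
These twelve equations determine the twelve remaining values one after another. Their right sides are at most $3\cdot8^h$ in absolute value, so those values are at most $36\cdot8^h$ in absolute value.

The entry of $B$ between $(h+1,\sigma)$ and $(h,\sigma')$ is $J_h(\sigma,\sigma')$. The entry between $(h,\sigma)$ and $(h,\sigma')$ is $S_h(\sigma,\sigma')$, plus $8^r(\sigma+\sigma')$ if $h=r$. All other entries are zero. So no entry exceeds $48\cdot8^r$ in absolute value.

Let $(h,\sigma)\in s^j$ and $\sigma'\neq\sigma$, and write $E(\cdot):=J_{h-1}(\sigma',\cdot)-J_{h-1}(\sigma,\cdot)$. The advantage $\Delta:=(Bs^j)_{(h,\sigma')}-(Bs^j)_{(h,\sigma)}$ equals
$$S_h(\sigma',\sigma)-S_h(\sigma,\sigma)+J_h(\sigma_+,\sigma')-J_h(\sigma_+,\sigma)+E(\sigma_-).$$
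If $|\sigma-\sigma'|\geq2$, then $\Delta\leq(-45+36+6)8^h+12\cdot8^{h-1}+2\leq-1$. If $|\sigma-\sigma'|=1$, then
$$\Delta=\{J_h(\sigma_+,\sigma')-J_h(\sigma_+,\sigma)-8^h\}+\{E(\sigma_-)-E(c(\sigma))\}.$$
For a step away from the target, the first brace is at most $-2\cdot8^h$ and the second at most $12\cdot8^{h-1}+2$. So $\Delta\leq-1$.

For a step towards the target, (∗) gives $\sigma_+\in\{1,2,4,5\}$, so the first brace vanishes. If $h$ is the lowest block off target, the second brace vanishes too; this is the step to $\beta_j$. Otherwise (∗) shows that block $h-1$ is off target and that $E(\cdot)=\mathbf 1[\,\cdot=c(\sigma)]$. Then $\Delta=-1$. □

**Theorem 3** *(The exponent is exponential) Let $r\geq2$ and $0<\varepsilon\leq2^{-70r}$. There are a two-player game with $7r+1$ strategies each and common payoffs in $[0,1]$, and a pure initial profile, with the following property. Simultaneous fictitious play never meets a tie, and each player can gain more than $\varepsilon$ at $x^t$ for all $1\leq t\leq\varepsilon^{-(2^r-1)}$.*

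**Proof.** Put
$$\eta:=1/\lceil16\varepsilon^{-1/6}\rceil,\qquad M:=8br,\qquad C:=32b^2r^2/\eta,\qquad B':=B-\eta I.$$
Then $\eta\leq1/(1024b)$. Add an action $*$ to the $7r$ block actions, and choose distinct numbers $\zeta_a\in[0,\eta)$. Before normalization, the common payoff is the symmetric matrix
$$A_{aa'}:=C\,\mathbf 1[a,a'\text{ lie in different blocks}]+B'_{aa'},\qquad A_{a*}=A_{*a}:=M\,\mathbf 1[a\in s^0]+\zeta_a,\qquad A_{**}:=0.$$
Both players begin with $*$.

*Scores.* Suppose both players have made the same $t$ further choices, all of them block actions. Let $z_a$ count the uses of $a$, let $Z_h$ count the uses of block $h$, and put $\tau:=t/r$. The cumulative payoff of an action $a$ in block $h$ is
$$U_a=C(t-Z_h)+(B'z)_a+M\,\mathbf 1[a\in s^0]+\zeta_a .$$
These numbers are distinct modulo $\eta$. The member of $s^0$ in a least used block has $U_a\geq Ct/2-bt+M$, whereas $U_*\leq(M+1)t$. So the top score $U_{\max}$ satisfies
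$$U_{\max}-U_*\geq t+1.\tag{10}$$
By induction, best replies are unique, the players always agree, and $*$ is never used again.

When block $h$ is chosen we must have $C(Z_h-Z_l)\leq2bt+M+1$ for every block $l$. Hence $Z_h-Z_l\leq2+2bt/C$ at all times. It follows that $\nu:=\sum_h|Z_h-\tau|$ obeys
$$2b\nu\leq M/2+\eta\tau/8.\tag{11}$$

*The opening.* Only members of $s^0$ are chosen while $t<t_0:=32Mr$. Indeed, if this has been so up to time $t$, then $\|z-\tau s^0\|_1=\nu$. For $\hat a\in s^0$ and $a\notin s^0$ in the same block, Lemma 4 and (11) give
$$U_{\hat a}-U_a\geq M-1-\eta\tau-2b\nu\geq M/2-1-9\eta\tau/8>0.$$

*The phases.* Let $j<\ell$, and suppose that at some time $t_j=r\tau_j$,
$$\tau_j\geq32M\qquad\text{and}\qquad\sum_{a\notin s^j}z_a\leq16\eta\tau_j.\tag{12}$$
This holds for $j=0$. Define
$$p:=\min\{z_{\alpha_j},\tau\},\qquad Q:=\sum_{a\notin s^j\cup s^{j+1}}z_a .$$
By (11) and (12), $p\geq\tau_j/2$ at time $t_j$, and $p$ never decreases. Let $t_{j+1}$ be the first later time at which $p<8\eta\tau$. Phase $j$ consists of the times $t_j\leq t<t_{j+1}$. If it never ends, set all subsequent $t_l:=+\infty$.

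Comparing block by block,
$$\|z-ps^j-(\tau-p)s^{j+1}\|_1\leq2Q+\nu .$$
So differences of scores within a block agree with the corresponding differences in $pB's^j+(\tau-p)B's^{j+1}$, up to an error of at most
$$e:=4bQ+\eta\tau/8+2M.$$
Let $a\notin s^j\cup s^{j+1}$, and let $\hat a\in s^{j+1}$ lie in its block. Lemma 4 yields
$$U_{\hat a}-U_a\geq p-\eta\tau-e,\qquad U_{\beta_j}-U_{\alpha_j}\geq p\eta+(\tau-p)(1-\eta)-e\geq\eta\tau-e.\tag{13}$$

During phase $j$ we have $\eta\tau\leq p/8$ and $2M\leq p/8$. As long as $Q$ keeps its value from time $t_j$, we also have $4bQ\leq64b\eta\tau_j\leq p/8$. Then (13) gives
$$U_{\hat a}-U_a\geq p/2.\tag{14}$$
So no such $a$ is chosen. Hence $Q$ stays constant, and (14) holds throughout the phase.

If $t_{j+1}$ is finite, then $8\eta\tau_{j+1}>p\geq\tau_j/2$ at that time. Therefore $t_{j+1}>t_j/(16\eta)$, and
$$\sum_{a\notin s^{j+1}}z_a=Q+p\leq16\eta\tau_j+8\eta\tau_{j+1}\leq16\eta\tau_{j+1}.$$
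This restores (12). We conclude that
$$t_\ell\geq(16\eta)^{-\ell}\geq\varepsilon^{-(2^r-1)}.$$

*The gap.* Let $t<t_\ell$. The largest gain $g$ open to either player at $x^{t+1}$ satisfies
$$(t+1)^2g=(U_{\max}-U_*)+\sum_az_a(U_{\max}-U_a).$$
We claim that $g\geq\eta^2/(32br^2)$. If $\tau\leq8M/\eta$, then (10) gives $g\geq1/(t+1)\geq\eta/(72br^2)$, which suffices.

Otherwise $t$ belongs to some phase $j$. If $Q\geq\eta\tau/(32b)$, then by (14) the sum is at least $Qp/2\geq p\eta\tau/(64b)$. If $Q<\eta\tau/(32b)$, then $e\leq\eta\tau/2$, and by (13) the action $\alpha_j$ alone contributes at least $p\eta\tau/2$. Since $p\geq8\eta\tau$ and $t+1\leq2r\tau$, the claim follows in both cases.

Finally, add $b$ to all payoffs and divide by $2C$. Play is unaffected, and payoffs now lie in $(0,1]$. Since $\eta\geq\varepsilon^{1/6}/32$, each player can gain at least
$$\frac{\eta^3}{2^{11}b^3r^4}>2^{-44-13r}\sqrt\varepsilon\geq\varepsilon.\quad\square$$

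Let $\gamma(m)$ be the infimum of those $\gamma$ for which simultaneous fictitious play reaches a gap of at most $\varepsilon$ within $O(\varepsilon^{-\gamma})$ stages as $\varepsilon\downarrow0$. The bound is required uniformly over all paths in all $m\times m$ games with an exact potential in $[0,1]$.

**Corollary 3** *(Order of the best exponent) For $m\geq15$,*
$$2^{\lfloor(m-1)/7\rfloor}-1\leq\gamma(m)\leq7\cdot6^{20m}.$$
*Thus $\gamma(m)=2^{\Theta(m)}$.*

**Proof.** The upper bound is Theorem 2 with $n=2$ and $d=2m$. For the lower bound, pad the games of Theorem 3 with zero rows and columns. The added strategies are never best replies. □

## 7 Concluding Remarks

The constant $N$ has not been optimized. It is so large that our bounds improve on the dimension-free ones only when $\varepsilon$ is very small relative to the size of the game. By Theorem 3, exponential growth of $N$ in $d$ cannot be avoided.

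For two players the order of moves matters greatly. With pure best replies the exponent is at most $m^2$ when they take turns, and it is $2^{\Theta(m)}$ when they move together. We do not know its order for three players who take turns. Nor do we know whether the factor $\log n$ in $\log N=O(d\log n)$ is needed when there are many players.

The games of Theorem 3 depend on $\varepsilon$, and they use a symmetric start. They describe the worst case and say nothing about typical games. Example 2 shows that curved strategy sets would call for a different estimate than Proposition 1.
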